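\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Res}{\operatorname{Res}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cct}{\bar c_{\mathrm{ct}}}

\begin{document}

\title{Guaranteed Confidence of a Sequential Stopping Rule\\ for Monte Carlo Simulation with Markov Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper analyzes the estimation of an unknown probability $p$ by simulating until $N$ occurrences are observed, when the realizations form a stationary Markov chain whose one-step maximal correlation is at most a known $\lambda<1$. The worst-case confidence of the relative interval $[p/\mu_2,\,p\mu_1]$, over all such chains and all events, is determined exactly for $1+K/N\le\mu_1,\mu_2\le A$. Here $A>1$ is arbitrary, and $K$ is a constant, not computed, that depends only on $\lambda$ and $A$. The worst case is the rare-event limit of a two-state chain. A fully explicit version is proved for stationary reversible processes in continuous time with a known bound on the relaxation time. It covers every $[0,1]$-valued output, for $\mu_1,\mu_2\le2$ above stated thresholds, and it is sharp up to an exponentially small term. For a $10\%$ margin and $95\%$ confidence that term is below $10^{-7}$, and the simulation is about half as long as Chernoff bounds require.
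\end{abstract}

\section{Introduction}
\label{sec: intro}

A Monte Carlo simulation that estimates the probability $p$ of an event $H$ needs a rule for deciding when to stop. In negative-binomial Monte Carlo (NBMC) the simulation ends at the $N$-th occurrence of $H$. If this takes $\va n$ realizations,\footnote{Bold symbols are random variables.} the estimate is
\begin{equation}
\label{eq: est}
\hat{\va p}=\frac{N-1}{\va n}.
\end{equation}
For independent realizations, Mendo and Hernando \cite{Mendo06,Mendo08} proved that the confidence $c=\Pr[p/\mu_2\le\hat{\va p}\le p\mu_1]$ is larger, for every $p$, than its limit as $p\to0$, which is\footnote{$\gamma(r,x)=\Gamma(r)^{-1}\int_0^xe^{-t}t^{r-1}dt$.}
\begin{equation}
\label{eq: cbar0}
\bar c=\gamma(N,(N-1)\mu_2)-\gamma(N,(N-1)/\mu_1).
\end{equation}
Their conditions require $\mu_1-1$ and $\mu_2-1$ to be at least about $1/\sqrt N$. The worst case is thus known exactly, and $N$ can be chosen with no safety factor. Related work optimizes the estimator \cite{Mendo10}, makes its error law independent of $p$ by randomization \cite{Huber17}, and treats bounded outputs \cite{Chen07}. Independence is assumed in all of these.

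Many simulations do not satisfy that assumption. Channel errors come in bursts \cite{Gilbert60}, fading and congestion persist in time, and Markov chain Monte Carlo is dependent by construction. The standard finite-sample guarantees for these cases are Chernoff bounds in terms of a spectral gap \cite{Lezaud98,Leon04,Rao17,Jiang18,Fan21,Kachaiev26}. In particular, Le\'on and Perron \cite{Leon04} showed that a two-state chain gives the optimal exponent. However, an optimal exponent does not determine the tail probability, and at usual confidence levels Chernoff bounds roughly double the simulation length. Berry--Esseen bounds \cite{Lezaud01} leave an error of unknown sign, which decreases only as the inverse square root of that length. Neither approach gives a counterpart of \eqref{eq: cbar0}.

This paper obtains that counterpart in two forms:
\begin{itemize}
\item
For stationary Markov chains with maximal correlation at most $\lambda<1$, reversible or not, the infimum of $c$ over all chains and events is found exactly. The margins $\mu_i-1$ must be bounded above, and must be at least a constant times $1/N$. The constant is not computed.
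\item
For stationary reversible processes in continuous time with a known spectral gap, and any $[0,1]$-valued output, the infimum is found up to an explicit, exponentially small term, for an explicit range of margins.
\end{itemize}
Both results follow from inequalities that compare tail probabilities with those of a compound Poisson law, with no multiplicative constant and no shift of the threshold (Lemmas \ref{lem: tail} and \ref{lem: cont}). These extend to Markov dependence the type of comparison between binomial and Poisson tails given by Anderson and Samuels \cite{Anderson67}. Section \ref{sec: results} contains the results and Section \ref{sec: concl} the conclusions. The lemmas are proved in the Appendix.

\section{Results}
\label{sec: results}

Let $\va x_1,\va x_2,\ldots$ be a stationary Markov chain on an arbitrary state space, with marginal law $\pi$ and transition operator $P$. Assume that, for some $\lambda\in[0,1)$,\footnote{We write $\pi(f)=\int f\,d\pi$. Norms and inner products are those of $L^2(\pi)$.}
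\begin{equation}
\label{eq: gap}
\|Pf\|\le\lambda\|f\|\quad\text{whenever }\pi(f)=0.
\end{equation}
Equivalently, the correlation between a function of $\va x_k$ and a function of $\va x_{k+1}$ is at most $\lambda$. Let $H$ be a set of states with $p=\pi(H)\in(0,1)$, and let $\va S_n$ be the number of visits to $H$ in the first $n$ steps. The simulation stops at the first $\va n$ for which $\va S_{\va n}=N$, and the estimate \eqref{eq: est} is used.

Put $\bl=1-\lambda$. Let $\va Z_m$ be the total length of a Poisson number, with mean $\bl m$, of independent bursts, each having length $j\ge1$ with probability $\bl\lambda^{j-1}$. This is the P\'olya--Aeppli law with mean $m$, which is the classical rare-event limit for two-state chains \cite{Koopman50}. When the bursts are laid end to end, each of the first $N-1$ units ends a burst with probability $\bl$, independently. Hence
\begin{equation}
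\label{eq: Z}
\Pr[\va Z_m\ge N]=\sum_{k=0}^{N-1}\binom{N-1}{k}\bl^k\lambda^{N-1-k}\,\gamma(k+1,\bl m).
\end{equation}
With $m_1=(N-1)/\mu_1$ and $m_2=(N-1)\mu_2$, we define
\begin{equation}
\label{eq: cbar}
\bar c_\lambda=\Pr[\va Z_{m_2}\ge N]-\Pr[\va Z_{m_1}\ge N],
\end{equation}
which equals \eqref{eq: cbar0} for $\lambda=0$.

\begin{proposition}
\label{prop: disc}
Given $\lambda\in[0,1)$ and $A>1$, there is $K=K(\lambda,A)$ with the following property. If $N\ge2$ and
\begin{equation}
\label{eq: cond}
1+K/N\le\mu_i\le A,\qquad i=1,2,
\end{equation}
then $c>\bar c_\lambda$ for every stationary chain satisfying \eqref{eq: gap} and every $H$ with $p\in(0,1)$. The infimum of $c$ over these chains and events equals $\bar c_\lambda$.
\end{proposition}

\begin{proof}
Let $n_1=\lceil m_1/p\rceil-1$ and $n_2=\lfloor m_2/p\rfloor$. Then
\begin{equation}
\label{eq: errors}
1-c=\Pr[\va S_{n_1}\ge N]+\Pr[\va S_{n_2}<N].
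\end{equation}
We have $|m_i-n_ip|\le p$ and $N/(2A)\le m_i\le2AN$. From \eqref{eq: cond}, $N-m_1\ge K/A$ and $m_2-N\ge K-A$. For large $K$, Lemma \ref{lem: tail}, with $2A$ in place of $A$, therefore applies to both terms of \eqref{eq: errors}. This gives $c>\bar c_\lambda$.

Now consider the two-state chain that enters $H$ with probability $\bl p$ and leaves it with probability $\bl(1-p)$. It satisfies \eqref{eq: gap}. As $p\to0$, the number of runs outside $H$ before the $N$-th visit converges in law to one plus a binomial variable with parameters $N-1$ and $\bl$. The run lengths, multiplied by $\bl p$, converge to independent unit exponentials. Thus $\Pr[p\va n\le m]$ tends to \eqref{eq: Z}, and $c\to\bar c_\lambda$.
\end{proof}

The event may also depend on independent noise drawn at each step, because appending that noise to the state preserves \eqref{eq: gap}. Thus errors caused by white noise on a Markov fading channel satisfying \eqref{eq: gap} are covered.

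Proposition \ref{prop: disc} identifies the worst case, but it does not certify a particular $N$, since $K$ is not computed. For reversible processes a different method gives explicit constants. Let $\va x_t$, $t\ge0$, be a stationary reversible Markov process with measurable paths and a strongly continuous semigroup $P_t$ on $L^2(\pi)$. The unit of time is a known upper bound on the relaxation time, so that
\begin{equation}
\label{eq: gap ct}
\|P_tf\|\le e^{-t}\|f\|\quad\text{whenever }\pi(f)=0.
\end{equation}
Let $V$ be a function of the state with values in $[0,1]$ and mean $p=\pi(V)>0$, such as an outage indicator or a conditional error probability. Given $\ell>0$, the stopping rule and the estimator are
\begin{equation}
\label{eq: est ct}
\va Y_t=\int_0^tV(\va x_u)\,du,\qquad
\va t=\min\{t:\va Y_t=\ell\},\qquad
\hat{\va p}=\ell/\va t.
\end{equation}
The role of \eqref{eq: Z} is now played by
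\begin{equation}
\label{eq: Psi}
\Psi(\ell,m)=\sum_{k=0}^\infty\frac{e^{-\ell}\ell^k}{k!}\,\gamma(k+1,m)
=1-Q_1\big(\sqrt{2\ell},\sqrt{2m}\big),
\end{equation}
where $Q_1$ is the Marcum function. This is the probability that a Poisson variable with mean $m$ exceeds an independent one with mean $\ell$. Define
\begin{equation}
\label{eq: cct}
\cct=\Psi(\ell,\ell\mu_2)-\Psi(\ell,\ell/\mu_1),\qquad
\epsilon(D)=\left(3+\frac{\ln\ell}{3}+\frac D{12}\right)e^{-D/4}.
\end{equation}

\begin{proposition}
\label{prop: cont}
Let $\mu_1,\mu_2\in(1,2]$, and suppose that $D_1=\ell(1-1/\mu_1)$ and $D_2=\ell(\mu_2-1)$ are both at least $14$. For every stationary reversible process satisfying \eqref{eq: gap ct} and every $V$ as above, the estimator \eqref{eq: est ct} has confidence
\begin{equation}
\label{eq: main ct}
c\ge\cct-\epsilon(D_1)-\epsilon(D_2).
\end{equation}
The infimum of $c$ over these processes and functions is at most $\cct$.
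\end{proposition}

\begin{proof}
With $t_1=\ell/(p\mu_1)$ and $t_2=\ell\mu_2/p$,
\[
1-c\le\Pr[\va Y_{t_1}\ge\ell]+\Pr[\va Y_{t_2}\le\ell].
\]
Applying Lemma \ref{lem: cont} to each term gives \eqref{eq: main ct}.

Let $V$ be the indicator of $H$ for the two-state process that enters $H$ at rate $p$ and leaves it at rate $1-p$. This process satisfies \eqref{eq: gap ct}. As $p\to0$, the number of sojourns outside $H$ before stopping converges in law to one plus a Poisson variable with mean $\ell$. Each sojourn is exponential with rate $p$. Hence $\Pr[p\va t\le m]\to\Psi(\ell,m)$, and $c\to\cct$.
\end{proof}

Proposition \ref{prop: cont} also applies to any discrete-time reversible chain whose spectrum on zero-mean functions is at most $\lambda$. It suffices to give each step an independent exponential duration with mean $\bl$, a device used in \cite{Huber17} for independent trials. Comparing the variances of the two limit laws shows that, for small margins, this takes about $2/(1+\lambda)$ times as many steps as \eqref{eq: cbar} indicates. The factor is close to $1$ for slowly mixing chains. In both propositions, a non-stationary initial law lowers the confidence by at most its total variation distance to $\pi$.

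To illustrate the result, suppose that $95\%$ confidence is required for $\mu_1=\mu_2=1.1$. For $\ell=850$ we have $\cct\approx95.05\%$ and $\epsilon(D_1)+\epsilon(D_2)<10^{-7}$. The worst-case confidence is thus within $10^{-7}$ of $\cct$. The Chernoff bound for each tail of the limit law is $\exp(-(\sqrt\ell-\sqrt m)^2)$, and no bound based on the moment generating function can improve on it uniformly in $p$. That bound requires $\ell\approx1630$, so the simulation would be about $1.9$ times as long.

\section{Conclusions}
\label{sec: concl}

The property that rare events are the worst case for NBMC has been extended to stationary Markov chains with maximal correlation at most $\lambda<1$. For margins satisfying \eqref{eq: cond}, the guaranteed confidence is exactly \eqref{eq: cbar}, whatever the state space and the event. For reversible processes in continuous time, under the explicit conditions of Proposition \ref{prop: cont}, it is a difference of two Marcum functions, up to an exponentially small term. Finding a practical value of $K$, and deciding whether that small term can be removed, remain open.

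\appendix

\section{Appendix}

Lemmas \ref{lem: gf} and \ref{lem: tail} concern chains satisfying \eqref{eq: gap}. We use the notation
\[
q=1-p,\qquad w=z-1,\qquad G_n(z)=\E z^{\va S_n},\qquad
\phi(z)=\frac{\bl w}{1-\lambda z},
\]
so that $\E z^{\va Z_m}=e^{m\phi(z)}$. The letter $C$ denotes positive constants that may change between occurrences. These, and the constants in $O(\cdot)$, never depend on the chain, $H$, $p$, $n$ or $N$.

The first lemma is an expansion of the kind used in Nagaev's spectral method \cite{Nagaev57}. Its main feature is that a single number $\eta$ bounds the departure from the P\'olya--Aeppli law both from above and from below.

\begin{lemma}
\label{lem: gf}
Let $\rho>1$ with $\lambda\rho<1$. There are $\delta,C>0$, depending only on $\lambda$ and $\rho$, and for each chain and event a number $\eta\ge p$, such that the following hold for $n\ge1$.
\begin{itemize}
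\item[(i)] On $\Omega=\{z:|z|\le\rho,\ p|w|\le\delta\}$,
\begin{equation}
\label{eq: expansion}
G_n(z)=\exp\big(np\,\phi(z)-np\,w^2\Delta(z)+E_n(z)\big),
\end{equation}
where $\Delta$ and $E_n$ are analytic, real for real $z$, and satisfy $|\Delta|\le C\eta$, $|E_n|\le Cpq|w|^2$. Moreover, $\Delta(r)\ge\eta/C$ for real $r\in\Omega$ with $r\ge1/\rho$.
\item[(ii)] $|\ln\E e^{s(\va S_n-np)}|\le Cnpq|s|^2$ for complex $s$ with $|s|\le1/C$, and $\Var\va S_n\ge pq(n/C-C)$.
\item[(iii)] $G_n(r)\le C(1+p\phi(r))^n$ for $1/\rho\le r\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Pi f=\pi(f)$, $P_0=P-\Pi$ and $g=1_H-p$. Let $M$ be multiplication by $1+w1_H$. Then $\|P_0\|\le\lambda$ and $G_n=\langle1,(PM)^n1\rangle$. On the connected open set
\[
\mathcal U=\{(X,z)\in\mathbb C^2:|X|>\lambda\max(1,|z|)\}
\]
define $v=(X-P_0M)^{-1}P_0g$ and $\kappa=\pi(gv)/(pq)$. The function $\kappa$ is analytic, and $|\kappa|\le\lambda/(|X|-\lambda\max(1,|z|))$. We have $PM1=1+pw+wP_0g$, and $PMf=w\pi(gf)+P_0Mf$ when $\pi(f)=0$. Taking the Schur complement with respect to the constants gives, for large $|X|$,
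\begin{equation}
\label{eq: schur}
\sum_{n\ge0}G_n(z)X^{-n-1}=\frac1{X-1-pw-pqw^2\kappa(X,z)}.
\end{equation}

Write $v=\kappa g+v'$, where $v'$ is orthogonal to $1$ and $g$. Then $Mv'$ is also orthogonal to $1$ and $g$, and $Mg=pqw+(p+qz)g$. Taking norms in $Xv=P_0(g+Mv)$,
\[
|X|^2\big(pq|\kappa|^2+\|v'\|^2\big)\le
\lambda^2\big(pq|1+(p+qz)\kappa|^2+\max(1,|z|)^2\|v'\|^2\big).
\]
Thus $|X\kappa|\le\lambda|1+(p+qz)\kappa|$ on $\mathcal U$. In particular $1+(p+qz)\kappa\ne0$, and
\[
W=\frac{X\kappa}{1+(p+qz)\kappa}
\]
is analytic on $\mathcal U$, real at real points, and satisfies $|W|\le\lambda$. Put $\eta_1=\lambda-W(1,1)\in[0,2]$ and $\eta=p+\eta_1$. Fix $\vartheta\in(\lambda\rho,1)$. Since $\Re(\lambda-W)\ge0$, Harnack's inequality, together with the associated gradient bound for the imaginary part, gives
\begin{equation}
\label{eq: harnack}
\eta_1/C\le\Re(\lambda-W)\le|\lambda-W|\le C\eta_1
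\quad\text{for }\vartheta\le|X|\le2,\ |z|\le\rho.
\end{equation}

Let $\delta$ be small and $z\in\Omega$. By Rouch\'e's theorem, the denominator in \eqref{eq: schur} has exactly one zero $X(z)$ in $|X|\ge\vartheta$. This zero is analytic in $z$, real for real $z$, and equal to $1+O(p|w|)$. We recover $G_n$ from \eqref{eq: schur} by Cauchy's formula and move the contour to $|X|=\vartheta$. The residue is $X(z)^n(1+O(pq|w|^2))$. The remaining integral is $O(pq|w|^2\vartheta^n)$, because it would vanish if the term $pqw^2\kappa$ were deleted. Hence $G_n=X(z)^ne^{E_n}$, with $E_n$ as stated.

It remains to study $\Delta$, defined by $pw^2\Delta=p\phi-\ln X$, where from now on $X=X(z)$. Using $pqw^2\kappa=X-1-pw$ and $(p+qz)(1+pw)=z+pqw^2$, we find
\[
\frac{pqw^2(\lambda-W)}{X-(p+qz)W}
=pqw^2\left(\lambda\frac{1+(p+qz)\kappa}X-\kappa\right)
=\lambda\left(p+qz-\frac zX\right)-(X-1-pw).
\]
Adding $\lambda z(X-1)^2/X$ turns the right-hand side into $\bl pw-(1-\lambda z)(X-1)$. Therefore
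\begin{equation}
\label{eq: identity}
p\phi-(X-1)=\frac1{1-\lambda z}
\left(\frac{\lambda z(X-1)^2}X+\frac{pqw^2(\lambda-W)}{X-(p+qz)W}\right).
\end{equation}
Now $pw^2\Delta$ is the sum of \eqref{eq: identity} and $X-1-\ln X$. Thus \eqref{eq: harnack} gives $|\Delta|\le C\eta$.

For real $z\ge1/\rho$ all these terms are nonnegative. The last term of \eqref{eq: identity} gives $\Delta\ge q\eta_1/C$. Furthermore, either $|X-1|\ge p|\phi|/2$, in which case $X-1-\ln X\ge p^2w^2/C$, or else \eqref{eq: identity} is at least $p|\phi|/2\ge p^2w^2/C$. So $\Delta\ge p/C$. Since $\eta\le3p+q\eta_1$, the lower bound follows.

(ii) From $X=1+pw+pqw^2\kappa$ we get $\ln X(e^s)-ps=O(pq|s|^2)$ for small $|s|$. The second derivative of this function at $0$ is
\[
pq(1+2\kappa(1,1))=pq\,\frac{1+W(1,1)}{1-W(1,1)}\ge pq\,\frac{1-\lambda}{1+\lambda}.
\]
Both claims now follow from $G_n=X^ne^{E_n}$.

(iii) We use the operator comparison of \cite{Leon04,Fan21}. Let $\hat P=\lambda I+\bl\Pi$. From \eqref{eq: gap} and the Cauchy--Schwarz inequality, $|\langle f,Pf'\rangle|^2\le\langle f,\hat Pf\rangle\langle f',\hat Pf'\rangle$. Hence, for $z=r$,
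\[
G_n(r)\le\rho\,\|M^{1/2}PM^{1/2}\|^{n-1}\le\rho\,\|M^{1/2}\hat PM^{1/2}\|^{n-1}.
\]
Let $X_0=1+p\phi(r)$, which exceeds $\lambda\max(1,r)$ and is at least $\bl^2/\rho$. The last operator is a positive rank-one perturbation of $\lambda M$. Its norm is at most $X_0$, because
\[
1-\bl\left(\frac q{X_0-\lambda}+\frac{pr}{X_0-\lambda r}\right)
=\frac{\lambda r(X_0-1)^2}{(X_0-\lambda)(X_0-\lambda r)}\ge0. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem: tail}
Given $\lambda\in[0,1)$ and $A>1$, there is $K_0$ such that, for every stationary chain satisfying \eqref{eq: gap}, every $H$ with $p\in(0,1)$, and all $n$, $N$, $m$ with $|m-np|\le p$ and $N/A\le m\le AN$,
\begin{align*}
\Pr[\va S_n\ge N]&<\Pr[\va Z_m\ge N]&&\text{if }m\le N-K_0,\\
\Pr[\va S_n<N]&<\Pr[\va Z_m<N]&&\text{if }m\ge N+K_0.
\end{align*}
\end{lemma}

\begin{proof}
Let $D=|N-m|\ge K_0$. Since $m\ge K_0/A$ and $n\ge m-1$, both $m$ and $n$ may be assumed large. The function $r\phi'(r)$ increases from $0$ to $\infty$ on $(0,1/\lambda)$. Thus
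\[
h(s)=\phi(e^s)-Ns/m
\]
has a real critical point $s_0$, and $e^{s_0}$ lies in a compact subinterval of $(0,1/\lambda)$ that contains $1$ and depends only on $\lambda$ and $A$. We choose $\rho$ in Lemma \ref{lem: gf} so that $(1/\rho,\rho)$ contains this subinterval.

The Taylor coefficients of $\phi$ of positive order are nonnegative, and the first is $\bl^2$. Hence $\Re h(s_0+i\theta)\le h(s_0)-\theta^2/C$ for $|\theta|\le\pi$. Put $\chi(\theta)=\exp(m[h(s_0+i\theta)-h(s_0)])$. Its modulus is even and lies between $e^{-Cm\theta^2}$ and $e^{-m\theta^2/C}$. Its phase is odd and is $O(m|\theta|^3)$. With integrals taken over $[-\pi,\pi]$, it follows that $\int\chi$ is real and, for large $m$ and $j=1,2$,
\begin{equation}
\label{eq: laplace}
\int\chi\,d\theta\ge\frac{m^{-1/2}}C,\quad
\left|\int\theta\chi\,d\theta\right|\le Cm^{-3/2},\quad
\int|\theta|^j|\chi|\,d\theta\le Cm^{-(j+1)/2}.
\end{equation}
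We also use that, for any integer $k$,
\begin{equation}
\label{eq: kernel}
\frac1{2\pi i}\oint_{|z|=r}\frac{z^{k-N}}{z-1}\,dz=
\begin{cases}1_{k\ge N},&r>1,\\-1_{k<N},&r<1.\end{cases}
\end{equation}
Let $\zeta=D/\sqrt m$. Three cases are distinguished, in terms of constants $\eta_0$ and $\zeta_0$. These are fixed in that order, and $K_0$ is chosen last.

(i) \emph{Case $\eta\le\eta_0$.} For small $\eta_0$, $\Omega$ is the whole disc $|z|\le\rho$. Write $G_n=e^{m\phi-B}$ and $b(z)=zB(z)/w$. From \eqref{eq: expansion} and $|m-np|\le p\le\eta$, the function $b$ is analytic in the disc, and
\begin{equation}
\label{eq: b}
|B|+|b|\le Cm\eta,\qquad B'(1)=m-np,\qquad b(z)=np\,zw\Delta(z)+O(\eta).
\end{equation}
Let $h_\tau(s)=h(s)-\tau B(e^s)/m$. Using \eqref{eq: kernel} and $1-e^{-B}=\int_0^1Be^{-\tau B}d\tau$,
\begin{equation}
\label{eq: difference}
\Pr[\va Z_m\ge N]-\Pr[\va S_n\ge N]
=\frac1{2\pi}\int_0^1\!\int_{-\pi}^{\pi}b(e^{s+i\theta})\,e^{mh_\tau(s+i\theta)}\,d\theta\,d\tau,
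\end{equation}
where the real number $s<\ln\rho$ can be chosen separately for each $\tau$.

By Cauchy's estimates, $h_\tau-h$ and its first three derivatives are $O(\eta_0)$ for $e^s$ in any fixed smaller disc. Thus, for small $\eta_0$, $h_\tau$ has a real critical point $s_\tau$ near $s_0$, and $1/C\le h_\tau''\le C$ between $0$ and $s_\tau$. Since $B$ is real on the real axis, $\Re B(re^{i\theta})-B(r)=O(m\eta_0\theta^2)$. Consequently \eqref{eq: laplace} also holds for the function $\chi_\tau$ formed from $h_\tau$ and $s_\tau$.

As $mh_\tau'(0)=m-N+O(1)$, the point $s_\tau$ has the sign of $N-m$, and $|s_\tau|\ge D/(Cm)$. By \eqref{eq: b} and the lower bound on $\Delta$, for large $K_0$ the value $b(e^{s_\tau})$ has that same sign and modulus at least $\eta D/C$. Take $s=s_\tau$ in \eqref{eq: difference} and expand $b$ to second order in $\theta$. Its derivatives are $O(m\eta)$, so by \eqref{eq: laplace} the inner integral is
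\[
e^{mh_\tau(s_\tau)}\left(b(e^{s_\tau})\int\chi_\tau\,d\theta+O(\eta m^{-1/2})\right).
\]
For large $K_0$ this has the strict sign of $N-m$, however small $\eta$ is. This proves the claim in case (i).

(ii) \emph{Case $\eta>\eta_0$, $\zeta\ge\zeta_0$.} Let $T_S$ and $T_Z$ be the two tail probabilities to be compared, and let $r=e^{s_0}$. Then $r-1$ has the sign of $N-m$, and $\zeta/C\le\sqrt m\,|r-1|\le C\zeta$. For $z=re^{i\theta}$,
\[
\left|\frac z{z-1}-\frac r{r-1}\right|\le\frac{r|\theta|}{(r-1)^2}.
\]
Therefore \eqref{eq: laplace} and \eqref{eq: kernel} give $T_Z\ge e^{mh(s_0)}\big(1/(C\zeta)-C/\zeta^2\big)$. On the other hand,
\[
T_S\le G_n(r)r^{-N}\le Ce^{mh(s_0)-\zeta^2/C}.
\]
If $p|r-1|\le\delta$, this follows from Lemma \ref{lem: gf}(i). Otherwise $p\ge\delta/\rho$, and it follows from Lemma \ref{lem: gf}(iii) and $\ln(1+p\phi)\le p\phi-p^2\phi^2/C$. Thus $T_S<T_Z$ if $\zeta_0$ is large.

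(iii) \emph{Case $\eta>\eta_0$, $\zeta<\zeta_0$.} Let $\sigma^2=\Var\va S_n$ and $\sigma_Z^2=\Var\va Z_m=m(1+\lambda)/\bl$. Differentiating \eqref{eq: expansion},
\begin{equation}
\label{eq: var}
\sigma^2=\sigma_Z^2-2np\Delta(1)+O(1)\le(1-1/C)\sigma_Z^2.
\end{equation}
Let $Q$ be the standard Gaussian tail. For large $m$, the Berry--Esseen theorem gives $T_Z\ge Q(D/\sigma_Z)-C/\sigma_Z\ge Q(\zeta_0)/2$. Choose $\zeta_1$ with $4/\zeta_1^2<Q(\zeta_0)/2$. If $D\ge\zeta_1\sigma$, Chebyshev's inequality gives $T_S\le\sigma^2/(D-1)^2<T_Z$.

Suppose that $D<\zeta_1\sigma$. By Lemma \ref{lem: gf}(ii) and Cauchy's estimates,
\[
\ln\E e^{i\theta(\va S_n-np)}=-\sigma^2\theta^2/2+O(\sigma^2|\theta|^3)\quad\text{for }|\theta|\le1/C.
\]
Esseen's smoothing inequality \cite[ch.~XVI]{Feller71} then bounds by $C/\sigma$ the uniform distance between the distribution function of $(\va S_n-np)/\sigma$ and the Gaussian one. Hence $T_S\le Q(D/\sigma)+C/\sigma$. From \eqref{eq: var} and $D/\sigma<\zeta_1$,
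\[
T_Z-T_S\ge Q(D/\sigma_Z)-Q(D/\sigma)-C/\sigma\ge(D/C-C)/\sigma,
\]
which is positive for large $K_0$.
\end{proof}

The last lemma is independent of the preceding ones, and its notation is local. The tail probability is written, up to a small remainder, as an integral with respect to an angle, and that angle is compared pointwise with the one for the limit law. Angular formulas of this kind are known for the Gaussian tail \cite{Craig91} and for the Marcum function \cite{Simon98}. The splitting of roots in step (ii) is the one used in the Wiener--Hopf factorization of matrices \cite{Barlow80}. Integration along a curve on which the exponent is real is used for L\'evy processes in \cite{Kwasnicki19}.

\begin{lemma}
\label{lem: cont}
For a process and a function $V$ as in Proposition \ref{prop: cont}, let $m=pt$. Suppose that $\ell/2\le m\le2\ell$ and $D=|\ell-m|\ge14$. Then
\begin{align*}
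\Pr[\va Y_t\ge\ell]&\le\Psi(\ell,m)+\epsilon(D)&&\text{if }m<\ell,\\
\Pr[\va Y_t\le\ell]&\le1-\Psi(\ell,m)+\epsilon(D)&&\text{if }m>\ell.
\end{align*}
\end{lemma}

\begin{proof}
Upper signs refer to $m<\ell$ and lower signs to $m>\ell$. In the first case we assume $\ell\le t$, as otherwise the probability is zero. Let $\delta=e^{-D/4}$, and let $\ell'$ range over the open interval with endpoints $\ell$ and $\ell\mp\delta$. It suffices to prove the stated bounds for the average over $\ell'$ of $\Pr[\pm(\va Y_t-\ell')>0]$. Put
\[
a=\ell'/t,\qquad d=|a-p|,\qquad J=\pm(V-a),\qquad y_1=\frac{D-\delta}{4t}.
\]
The hypotheses give
\begin{equation}
\label{eq: ranges}
0<a<1,\qquad y_1\le d/4\le1/8,\qquad 13\le td\le\ell',\qquad \pi(J)=-d.
\end{equation}
Also $-\alpha\le J\le\beta$, where $(\alpha,\beta)$ is $(a,1-a)$ in the first case and $(1-a,a)$ in the second.

(i) \emph{Reduction to finitely many states.} Write $P_t=e^{-tL}$, so that $L1=0$ and $L\ge I$ on zero-mean functions. First replace $L$ by $(I-P_u)/(1-e^{-u})$. Then compress this bounded operator to the functions that are constant on the cells of a finite partition, and replace $V$ by its conditional mean on the cells. Both operations preserve reversibility, \eqref{eq: gap ct} and $p$. As the partition is refined and then $u\to0$, the operators converge in the strong resolvent sense. So do their sums with the respective potentials, and hence the transforms $\E e^{-s\va Y_t}=\langle1,e^{-t(L+sV)}1\rangle$ converge. The average to be bounded is the mean of a bounded continuous function of $\va Y_t$, so it converges too. We may therefore assume that the state space is finite. Discarding finitely many $\ell'$, we may also assume that $J$ never vanishes.

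(ii) \emph{Transform of the tail.} For fixed $a$, define
\begin{gather*}
T(u)=\Pr[\pm(\va Y_u-au)>0],\qquad F(y)=\int_0^\infty e^{yu}T(u)\,du,\\
R(y,s)=\langle1,(L-y-sJ)^{-1}1\rangle.
\end{gather*}
The lowest eigenvalue of $L-sJ$ is $sd+O(s^2)$. By Chernoff's bound $T$ decays exponentially, so $F$ is analytic in a half-plane containing $0$. Uniformizing the process at a rate $\omega$ gives $T(u)=\sum_kT_ke^{-\omega u}(\omega u)^k/k!$, with $T_k\in[0,1]$ independent of $u$. Thus $F(y)=\sum_kT_k\omega^k/(\omega-y)^{k+1}$ is also analytic for $|y-\omega|>\omega$, and $T(t)=-(2\pi i)^{-1}\oint e^{-ty}F(y)\,dy$ on large circles.

For $y<0$, diagonalizing $(L-y)^{-1/2}J(L-y)^{-1/2}$ gives $R=\sum_jr_j/(1-s/s_j)$, with real $s_j\ne0$. For imaginary $s$, $R$ is the Fourier transform of the measure $\int_0^\infty e^{yu}\Pr[\pm(\va Y_u-au)\in\cdot\,]\,du$. This measure is therefore a combination of one-sided exponential laws, and
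\[
F(y)=\sum_{s_j>0}r_j=-\sum_{\Re s>0}\Res(R/s).
\]
If $(L-y-sJ)f=0$ with $f\ne0$, then
\begin{equation}
\label{eq: form}
\langle f,Lf\rangle-y\|f\|^2=s\langle f,Jf\rangle.
\end{equation}
This shows that $\Re s\ne0$ when $\Re y<0$, that $\Im s\ne0$ when $\Im y>0$, and that $\Re s$ and $\Im s$ have opposite signs when both conditions hold. So $F$ continues analytically to $\Im y>0$, as the algebraic function
\begin{equation}
\label{eq: F}
F(y)=-\sum_{\Im s<0}\Res\frac Rs
=-\frac1{2y}+\frac1{2\pi i}\int_0^\infty\big(R(y,s)-R(y,-s)\big)\frac{ds}s.
\end{equation}
By conjugate symmetry, $F$ is analytic off a compact subset of $(0,\infty)$. Define
\[
\mathcal I(\varphi)=\lim_{\tau\downarrow0}\frac1\pi\int_{\mathbb R}\varphi(y)\Im F(y+i\tau)\,dy.
\]
Collapsing the inversion contour onto the real axis gives $T(t)=\mathcal I(e^{-t|y|})$. Let $\varphi_2=e^{-t|y-y_1|}$ and $\varphi_1=e^{-t|y|}-e^{-ty_1}\varphi_2$. Then $\varphi_1=0$ for $y\ge y_1$, $0\le\varphi_1\le e^{-ty}$ on $[0,y_1]$, and
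\begin{equation}
\label{eq: split}
T(t)=\mathcal I(\varphi_1)+e^{-ty_1}\mathcal I(\varphi_2).
\end{equation}
The two limits are shown to exist in steps (v) and (vi).

(iii) \emph{Non-real poles.} Let $0<y\le y_1$, $w=1/s$ and $g=J+d$. The subscript $\perp$ denotes compression to zero-mean functions. Let $\xi$ be the spectral measure of $(L-y)_\perp^{-1/2}J_\perp(L-y)_\perp^{-1/2}$ at the vector $(L-y)_\perp^{-1/2}g$. It is supported on $x\le\beta/(1-y)$. The Schur complement formula gives
\[
\frac1R=-y+sd-s^2\langle g,(L-y-sJ)_\perp^{-1}g\rangle=-s\,\Phi(w),\qquad
\Phi(w)=yw-d+\int\frac{\xi(dx)}{w-x}.
\]
If $\xi$ has $k$ atoms, $\Phi$ has $k+1$ zeros, with a real one between any two consecutive atoms. Hence $R$ has at most one pole $s$ with $\Im s>0$, and it is simple. Suppose that it exists. Let $\theta=\arg s$, and let $\varrho=1/\Phi'(w)$ be the residue of $R/s$ there.

Put $v=s(L-y-sJ)_\perp^{-1}g$ and $f=1+v$. Then $(L-y-sJ)f=0$, and taking means gives $\pi(Jf)=-yw$. Since $s$ is not real, \eqref{eq: form} gives $\langle f,Jf\rangle=0$ and $y\|f\|^2=\langle f,Lf\rangle\ge\|v\|^2$. Thus
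\[
\|f\|^2\le\frac1{1-y},\qquad\|v\|^2\le\frac y{1-y}.
\]
The Cauchy--Schwarz inequality, with the nonnegative weights $J+\alpha$ and $\beta-J$, now yields
\begin{equation}
\label{eq: lens}
|\alpha-yw|^2\le\frac{\alpha(\alpha-d)}{1-y},\qquad
|\beta+yw|^2\le\frac{\beta(\beta+d)}{1-y}.
\end{equation}
Adding these with weights $\beta$ and $\alpha$, and expanding the first one, we obtain respectively
\begin{equation}
\label{eq: lens2}
|yw|^2\le\frac{\alpha\beta y}{1-y},\qquad
2y\Re w\ge\frac{|yw|^2}\alpha+\frac{d-\alpha y}{1-y}.
\end{equation}
Divide the second inequality by $2|yw|$. The resulting lower bound for $\cos\theta$ is decreasing in $|yw|$ over the range allowed by the first, because $y\le d$. Evaluating it at the end of that range and dropping a factor $(1-y)^{-1/2}$,
\begin{equation}
\label{eq: cos}
\cos\theta\ge\frac{d\pm(1-2a)y}{2\sqrt{a(1-a)y}}\ge\frac34\sqrt{\frac d{a(1-a)}}.
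\end{equation}

Write $w-x=|w-x|e^{-i\theta_x}$. From \eqref{eq: lens2} and $y\le d/4$,
\[
\Re w\ge\frac{3+\beta}{2(1-y)}\ge\frac{2\beta}{1-y}.
\]
Thus $x\le\Re w/2$ on the support of $\xi$, which implies $\cos\theta_x\ge\frac12\cos\theta$. The equation $\Im\Phi(w)=0$ reads $y=\int|w-x|^{-2}\xi(dx)$, and therefore
\[
\Phi'(w)=-2i\int\frac{e^{i\theta_x}\sin\theta_x}{|w-x|^2}\,\xi(dx).
\]
It follows that $\Im\varrho\ge\frac12|\varrho|\cos\theta>0$.

At the pole, $\partial_y(1/R)=-1-\pi(v^2)$ and $\partial_s(1/R)=1/(s\varrho)$. Implicit differentiation gives $\theta'(y)=\Im[(1+\pi(v^2))\varrho]$. Together with \eqref{eq: ranges} and \eqref{eq: cos}, this yields
\[
\theta'\ge\left(1-\frac{2\|v\|^2}{\cos\theta}\right)\Im\varrho\ge(1-\chi)\Im\varrho,\qquad
\chi=\frac{64}{21}\,y\sqrt{\frac{a(1-a)}d}\le0.27.
\]
By \eqref{eq: ranges}, $\sqrt{a/d}\le\ell'/13$, so that $-\ln(1-\chi)\le\chi/0.73\le\ell'y/3$. With $\sigma=1-a/3$, we conclude that
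\begin{equation}
\label{eq: residue}
0<\Im\varrho\le e^{t(1-\sigma)y}\,\theta'(y).
\end{equation}
In particular $\theta$ is increasing. Since \eqref{eq: lens2} keeps $w$ away from $0$ and $\infty$, the pole persists as $y$ increases. The set of $y\in(0,y_1]$ for which it exists is thus empty or an interval $(y_0,y_1]$.

(iv) \emph{The angle of the limit law.} Let $\bar T=\Psi(\ell',m)$ in the first case and $\bar T=1-\Psi(\ell',m)$ in the second. From the Poisson interpretation of \eqref{eq: Psi}, and \eqref{eq: kernel} with $N=1$,
\[
\pm\bar T=\frac1{2\pi i}\oint_{|z|=\sqrt{\ell'/m}}e^{m(z-1)+\ell'(1/z-1)}\frac{dz}{z(z-1)}.
\]
Substitute $s=1-1/z$ and $y=a|s|^2$. On the contour the integrand becomes $e^{-ty}ds/s$, and $2a\Re s=y\pm d$. Combining the two halves of the circle and integrating by parts,
\begin{equation}
\label{eq: craig}
\bar T=\frac t\pi\int_0^\infty e^{-ty}\bar\theta(y)\,dy,\qquad
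\bar\theta(y)=\arccos\frac{d\pm y}{2\sqrt{ay}},
\end{equation}
where the argument of $\arccos$ is truncated to $[-1,1]$. On $(0,d]$, $\bar\theta$ is nondecreasing and at most $\pi/2$.

We claim that
\begin{equation}
\label{eq: angles}
\theta(y)\le\bar\theta(\sigma y)\quad\text{for }y_0<y\le y_1.
\end{equation}
By \eqref{eq: cos} it suffices that $(d\pm(1-2a)y)/\sqrt{1-a}\ge(d\pm\sigma y)/\sqrt\sigma$. This inequality is linear in $y$ and holds at $y=0$, so only $y=d/4$ needs to be checked. For the lower sign it reads $(3+2a)/\sqrt{1-a}\ge(3+a/3)/\sqrt\sigma$, which is clear. For the upper sign it follows from
\[
\frac{(5-2a)^2}{1-a}=25+5a+\frac{9a^2}{1-a}\ge25+5a+\frac{16a^2}{9\sigma}=\frac{(4+\sigma)^2}\sigma.
\]

(v) \emph{First term of \eqref{eq: split}.} Outside a finite set of real $y$, the distinct roots of $\det(L-y-sJ)$ are locally analytic in $y$, and the residues of $R/s$ at real roots are real. For such $y\in(0,y_1]$, \eqref{eq: F} shows that $\Im F(y+i\tau)$ tends to $\Im\varrho$ if the non-real pole exists, and to $0$ otherwise.

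At an exceptional $y\in(0,y_1]$, we have $\tau F(y+i\tau)\to0$ by dominated convergence in \eqref{eq: F}. Indeed, $\tau|R|\le1$ for real $s$, $\tau R\to0$ for all but finitely many $s$, $R=O(1/|s|)$ at infinity, and $R$ is analytic near $s=0$. The leading exponent of the Puiseux expansion of $F$ at that point is therefore greater than $-1$. The singularity is thus integrable, and the limit can be taken inside $\mathcal I(\varphi_1)$.

If there is no non-real pole, $\mathcal I(\varphi_1)=0$. Otherwise, using \eqref{eq: residue}, integration by parts and \eqref{eq: angles},
\begin{align*}
\pi\,\mathcal I(\varphi_1)&=\int_{y_0}^{y_1}\varphi_1\Im\varrho\,dy
\le\int_{y_0}^{y_1}e^{-t\sigma y}\theta'(y)\,dy\\
&\le e^{-t\sigma y_1}\bar\theta(\sigma y_1)+t\int_0^{\sigma y_1}e^{-ty}\bar\theta(y)\,dy.
\end{align*}
Writing $e^{-t\sigma y_1}=e^{-td}+t\int_{\sigma y_1}^de^{-ty}dy$ and using the monotonicity of $\bar\theta$, we obtain from \eqref{eq: craig}
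\begin{equation}
\label{eq: first}
\mathcal I(\varphi_1)\le\bar T+e^{-td}/2.
\end{equation}

(vi) \emph{Second term of \eqref{eq: split}.} Let $\va\kappa$ have density $2/(\pi(1+\kappa^2))$ on $(0,\infty)$, so that $\varphi_2(y)=\E\cos(t\va\kappa(y-y_1))$. The conjugate Poisson integral of $\varphi_2$ is
\[
\frac1\pi\int\frac{(x-y)\varphi_2(y)}{(x-y)^2+\tau^2}\,dy
=\E\big[e^{-\tau t\va\kappa}\sin(t\va\kappa(x-y_1))\big].
\]
Uniformly in $\tau\ge0$, this function of $x$ is H\"older continuous with exponent $1/2$ and, by integration by parts, is $O(1/(1+|x|))$.

For real $s$, let $\nu_s$ be the spectral measure of $L-sJ$ at the vector $1$, so that $R=\int\nu_s(dx)/(x-y)$. This is a probability measure with mean $sd$ and variance at most $s^2p$. It is supported on $|x|\ge|s|\min|J|-\|L\|$. Dominated convergence in \eqref{eq: F} therefore gives
\begin{equation}
\label{eq: second}
\mathcal I(\varphi_2)=\frac{\varphi_2(0)}2-\frac1{2\pi}\int_0^\infty
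\E\Im\big[e^{-it\va\kappa y_1}\big(U_{\va\kappa}(s)-U_{\va\kappa}(-s)\big)\big]\frac{ds}s,
\end{equation}
where $U_\kappa(s)=\int e^{it\kappa x}\nu_s(dx)$.

For $|s|\le1/4$, all eigenvalues of $L-sJ$ except the lowest one, $x_0\le sd$, are at least $3/4$. By Chebyshev's inequality their total mass under $\nu_s$ is at most $4s^2p$. Temple's inequality $\int(x-x_0)(x-3/4)\nu_s(dx)\ge0$ gives $sd-x_0\le2s^2p$. Since $td\le D\le\ell$ and $tp\le2\ell$,
\[
|U_\kappa(s)-1|\le t\kappa\big(|s|d+2s^2p\big)+8s^2p\le(2+2\kappa\ell)|s|.
\]

We now average over $\ell'$. As $\ell'$ varies, $\nu_s$ is translated uniformly through a distance $|s|\delta/t$. So the average of $\int(1+|x|)^{-1}\nu_s(dx)$ is $O(\ln|s|/|s|)$ for large $|s|$, which allows the average to be taken inside the integral in \eqref{eq: second}. For the same reason, the average of $U_\kappa(s)$ has modulus at most $2/(\kappa\delta|s|)$. Hence, for all $s>0$, the average of $U_\kappa(s)-U_\kappa(-s)$ has modulus at most
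\[
2\min\{(4+2\kappa\ell)s,\ 1,\ 2/(\kappa\delta s)\}.
\]
The integral of this minimum against $ds/s$ is $2+\ln((4\ell+8/\kappa)/\delta)$. The identity $\E\ln\sqrt{A^2+B^2/\va\kappa^2}=\ln(A+B)$, for $A,B>0$, and the bound $\ell\ge14$ give
\[
\E\ln(4\ell+8/\va\kappa)\le\ln\big(\sqrt2(4\ell+8)\big)\le1.87+\ln\ell.
\]
Thus the average of $\mathcal I(\varphi_2)$ is at most $1/2+(3.87+\ln\ell+D/4)/\pi$.

Finally, $e^{-ty_1}\le1.01\delta$ and $e^{-td}/2\le0.01\delta$. Since $|\partial\Psi/\partial\ell|\le1$, $\bar T$ differs from its value at $\ell'=\ell$ by at most $\delta$. By \eqref{eq: split} and \eqref{eq: first}, the average of $T(t)$ exceeds that value by at most
\[
1.01\,\delta\left(\frac32+\frac{3.87+\ln\ell+D/4}\pi\right)\le\epsilon(D). \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Mendo06}
L.~Mendo and J.~M. Hernando, ``A simple sequential stopping rule for Monte Carlo simulation,'' {\em IEEE Trans. Commun.}, vol.~54, no.~2, pp. 231--241, 2006.

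\bibitem{Mendo08}
L.~Mendo and J.~M. Hernando, ``Improved sequential stopping rule for Monte Carlo simulation,'' {\em IEEE Trans. Commun.}, vol.~56, no.~11, 2008; arXiv:0809.4047.

\bibitem{Mendo10}
L.~Mendo and J.~M. Hernando, ``Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling,'' {\em Bernoulli}, vol.~16, no.~2, pp. 493--513, 2010.

\bibitem{Huber17}
M.~Huber, ``A Bernoulli mean estimate with known relative error distribution,'' {\em Random Structures Algorithms}, vol.~50, pp. 173--182, 2017.

\bibitem{Chen07}
X.~Chen, ``Inverse sampling for nonasymptotic sequential estimation of bounded variable means,'' arXiv:0711.2801, 2007.

\bibitem{Gilbert60}
E.~N. Gilbert, ``Capacity of a burst-noise channel,'' {\em Bell Syst. Tech. J.}, vol.~39, pp. 1253--1265, 1960.

\bibitem{Lezaud98}
P.~Lezaud, ``Chernoff-type bound for finite Markov chains,'' {\em Ann. Appl. Probab.}, vol.~8, pp. 849--867, 1998.

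\bibitem{Leon04}
C.~A. Le\'on and F.~Perron, ``Optimal Hoeffding bounds for discrete reversible Markov chains,'' {\em Ann. Appl. Probab.}, vol.~14, no.~2, pp. 958--970, 2004.

\bibitem{Rao17}
S.~Rao and O.~Regev, ``A sharp tail bound for the expander random sampler,'' arXiv:1703.10205, 2017.

\bibitem{Jiang18}
B.~Jiang, Q.~Sun and J.~Fan, ``Bernstein's inequality for general Markov chains,'' arXiv:1805.10721, 2018.

\bibitem{Fan21}
J.~Fan, B.~Jiang and Q.~Sun, ``Hoeffding's inequality for general Markov chains and its applications to statistical learning,'' {\em J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{Kachaiev26}
O.~Kachaiev, ``A short operator proof of Hoeffding inequalities for Markov chains,'' arXiv:2609.23098, 2026.

\bibitem{Lezaud01}
P.~Lezaud, ``Chernoff and Berry--Ess\'een inequalities for Markov processes,'' {\em ESAIM Probab. Stat.}, vol.~5, pp. 183--201, 2001.

\bibitem{Anderson67}
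T.~W. Anderson and S.~M. Samuels, ``Some inequalities among binomial and Poisson probabilities,'' in {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pp. 1--12, 1967.

\bibitem{Koopman50}
B.~O. Koopman, ``A generalization of Poisson's distribution for Markoff chains,'' {\em Proc. Natl. Acad. Sci. USA}, vol.~36, pp. 202--207, 1950.

\bibitem{Nagaev57}
S.~V. Nagaev, ``Some limit theorems for stationary Markov chains,'' {\em Theory Probab. Appl.}, vol.~2, pp. 378--406, 1957.

\bibitem{Feller71}
W.~Feller, {\em An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem{Craig91}
J.~W. Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' in {\em Proc. IEEE MILCOM}, pp. 571--575, 1991.

\bibitem{Simon98}
M.~K. Simon, ``A new twist on the Marcum Q-function and its application,'' {\em IEEE Commun. Lett.}, vol.~2, no.~2, pp. 39--41, 1998.

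\bibitem{Barlow80}
M.~T. Barlow, L.~C.~G. Rogers and D.~Williams, ``Wiener--Hopf factorization for matrices,'' in {\em S\'eminaire de Probabilit\'es XIV}, pp. 324--331. Springer, 1980.

\bibitem{Kwasnicki19}
M.~Kwa\'snicki, ``Fluctuation theory for L\'evy processes with completely monotone jumps,'' {\em Electron. J. Probab.}, vol.~24, 2019.

\end{thebibliography}
\end{document}
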